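# Stretched exponential reachability for analytic continuous-discrete systems under a bracket condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an autonomous, real analytic control system on a fixed time interval, in which one of $m$ modes is chosen at each of $N$ equidistant times. The mode determines a jump of order $1/N$ and the differential equation up to the next time. Suppose that the Lie brackets of length at least two of the limiting vector fields span the state space at the initial point. We prove that every normally reachable point of the limiting system is then attained, for large $N$, with an error of at most $\exp(-N^\gamma)$, where $\gamma>0$. These points form an open and dense part of its reachable set. For systems without jumps there is a gap: if the bracket condition fails, the error is at least $cN^{1-m}$ somewhere in every ball. Under the bracket condition we also obtain an approximate maximum principle without convexity, in the mean over the steps. It applies when the terminal equality constraints have a tolerance that tends to zero and is at least $\exp(-N^\gamma)$.

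## 1 Introduction

In many control systems a decision can be taken only at prescribed times, and only among finitely many alternatives. Let $T>0$, $h=T/N$ and $\tau_k=kh$. We consider the system in $\mathbb R^n$

$$\Delta x|_{\tau_k}=x(\tau_k^+)-x(\tau_k)=hJ_{z_k}(x(\tau_k)),\tag{1.1}$$

$$\dot x=f_{z_k}(x)\quad\text{on }(\tau_k,\tau_{k+1}],\qquad k=0,\dots,N-1,\tag{1.2}$$

with $x(0)=x_0$ and $z_k\in Z=\{1,\dots,m\}$. The fields $f_z$ and $J_z$ are real analytic and of at most linear growth. For $J_z=0$ this is a sampled switched system, and for $f_z=0$ it is an Euler scheme. The limiting vector fields as $N\to\infty$ are $F_z=f_z+J_z$. We write $R_N$ for the finite set of terminal states $x(T)$.

Holmåker [11] proved a maximum principle for continuous-discrete systems with convex sets of jumps. Convexity produces continuous families of perturbed trajectories, within which equality constraints can be solved. When $Z$ is finite there are no such families. One must then first ask how accurately a prescribed terminal state can be attained at all.

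The answer depends on the following condition.

**(R)** For some $\ell$, the Lie brackets of $F_1,\dots,F_m$ of lengths $2,\dots,\ell$ span $\mathbb R^n$ at $x_0$.

The fields themselves are not counted. For example, $\dot x=Ax+bz$ with two values of $z$ satisfies (R) exactly when $(A,b)$ is controllable and $A$ is invertible.

Our main result, Theorem 3, states that (R) implies

$$\operatorname{dist}(y,R_N)\le\exp(-N^\gamma)$$

for large $N$, locally uniformly on the set of normally reachable points $y$ (defined in Section 6). The exponent $\gamma>0$ depends only on $n$ and $\ell$. If there are no jumps and (R) fails, every ball contains points at distance at least $cN^{1-m}$ from $R_N$ (Theorem 4). For sampled analytic systems the accuracy is thus either at best polynomial or at least stretched exponential. We do not determine the best $\gamma$, and the proof gives no efficient algorithm.

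Section 2 contains two lemmas on polynomials, and Section 3 some estimates for compositions of flows. In Section 4 we solve the approximation problem when backward steps are allowed. The error is passed down the derived series of the group generated by the flows, and a linear problem in $\mathbb R^n$ is solved at each level. In Section 5 the backward steps are removed by a volume argument. The main theorems follow in Section 6, and the maximum principle in Section 7.

The standard estimate for controls with finitely many values is $O(h)$, and it holds for the whole trajectory; see Sager, Bock and Diehl [18]. Correspondingly, the approximate maximum principle of Mordukhovich ([14, Section 6.4], see also [15]) relaxes equality constraints by a tolerance $\delta_N$ with $h/\delta_N\to0$. Bicchi, Marigo and Piccoli [2] study dense and discrete reachable sets of quantized systems with an unlimited number of steps. Very accurate approximation by polynomials and power series with restricted coefficients is known from [3] and [8]; these are linear problems.

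The closest nonlinear result is the Solovay–Kitaev theorem [5], [13], which has a version without inverses [4]. It concerns Lie groups whose Lie algebra equals its derived algebra. Our Lie algebra may be solvable or infinite-dimensional, and the total time is fixed. The rapid decay of iterated commutators of analytic maps was exploited by Ghys [7]. The plan of following a derived series of logarithmic length, with a bounded factor lost at each level, is borrowed from diameter estimates for finite soluble groups; see [6].

## 2 Two lemmas on polynomials

We write $\operatorname{aco}S$ for the convex hull of $S\cup(-S)$. For parameter vectors $t$ we use the norm $|t|=\max|t_l|$. Let $P$ be a polynomial map of degree at most $D$ with values in $\mathbb R^n$. Markov's inequality, applied to all linear functionals of $P$, gives

$$(s/D^2)^k\,\partial_{l_1}\cdots\partial_{l_k}P(t)\in\operatorname{aco}\{P(t'):|t'|\le s\}\qquad\text{for }|t|\le s.\tag{2.1}$$

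**Lemma 1.** *Let $\mathcal P$ be a finite family of such maps, and put $K(s)=\operatorname{aco}\{P(t):P\in\mathcal P,\ |t|\le s\}$. Let $s_0\ge8D^2\delta>0$. Every $v\in MK(s_0)$ is the sum of an element of $(n+1)K(8D^2\delta)$ and at most*

$$2M+16(n+1)D^2\log(s_0/\delta)$$

*terms $\pm P(t)$, where $P\in\mathcal P$, $|t|\le s_0$, and all $t_l\in\delta\mathbb Z$.*

*Proof.* Let a scalar polynomial $P$ of degree at most $D$ have maximum modulus $1$ on the cube $|t|\le s$, where $s\ge 8D^2\delta$. For $t,u$ in the cube, Markov's inequality on the segments from $t$ to $\pm u$ gives $|dP(t)(\pm u-t)|\le2D^2$. Hence $P$ has Lipschitz constant at most $2D^2/s$ on the cube.

Put $s'=(1-1/(8D^2))s$. Every point of the cube is within $s/(4D^2)$ of a lattice point $t$ with $|t|\le s'$. So $|P|\ge1/2$ at some such lattice point. By separation,

$$K(s)\subseteq2\operatorname{aco}\{P(t):P\in\mathcal P,\ |t|\le s',\ t_l\in\delta\mathbb Z\}.$$

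By Carathéodory's theorem, an element of $MK(s)$ is a linear combination of $n+1$ of these values, with coefficients of total modulus at most $2M$. Round the coefficients towards zero. This gives at most $2M$ terms and a remainder in $(n+1)K(s')$. Start with $s=s_0$, and repeat with $M=n+1$ until $s<8D^2\delta$. ∎

The next lemma gives small solutions of the Prouhet–Tarry–Escott problem whose order is also bounded from above. The comparison of two counts in its proof is familiar from Tarry's problem [19], and the recurrence for nearest integers goes back to Pisot.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. For each $j\ge2$ there are an integer $j'\in[j,2j)$ and integers $c_u$, $0\le u\le j^{C_0}$, such that*

$$\sum_u|c_u|\le j^{C_0},\qquad\sum_uc_uu^l=0\quad(0\le l<j'),\qquad\sum_uc_uu^{j'}\ne0.$$

*Proof.* For bounded $j$ we can use the coefficients of $(x-1)^j$. Let $j$ be large and put $k=2j$. For $\alpha\in[0,1)^k$ let $P_\alpha(u)=\sum_{l<k}\alpha_lu^l$. Let $\mathcal A$ be the set of $\alpha$ such that $P_\alpha(u)$ is within $k^{-4}$ of an integer $a_u$ for all $u=0,\dots,k^{21}$. We first estimate the volume of $\mathcal A$.

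The subsets of $\{0,\dots,k^3\}$ have only $k^{O(k^2)}$ different vectors of power sums of degrees less than $k$. Two subsets therefore have the same vector. Their difference is a nonzero sequence $b_v\in\{0,\pm1\}$, $0\le v\le k^3$, which annihilates all polynomials of degree less than $k$. For $\alpha\in\mathcal A$ the integer $\sum_vb_va_{u+v}$, whenever defined, has modulus less than $1$ and so vanishes. Thus $a_0,\dots,a_{k^3}$ determine all the $a_u$.

Divide $[0,1)^k$ into $k^{4k^2}$ cubes of side $k^{-4k}$. Two points $\alpha,\alpha'\in\mathcal A$ in the same cube have the same $a_u$ for $u\le k^3$, hence for all $u$. In particular $|P_\alpha-P_{\alpha'}|\le1/2$ at the points $0,k^{20},\dots,(k-1)k^{20}$. The Vandermonde determinant of these points is at least $k^{10k(k-1)}$, so

$$\operatorname{vol}\mathcal A\le k^{4k^2-10k(k-1)}.$$

Now let $c_u=\xi_u-\xi_u'$ for $0\le u\le k^{21}$, where all $\xi_u,\xi'_u$ are independent binomial variables with parameters $M=k^{11}$ and $1/2$. The probability that $\sum c_uu^l=0$ for all $l<k$ equals

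$$\int_{[0,1)^k}\prod_u\cos^{2M}(\pi P_\alpha(u))\,d\alpha\le\operatorname{vol}\mathcal A+\exp(-Mk^{-8})\le k^{-5k^2}.$$

On the other hand, the vector $(\sum\xi_uu^l)_{l<j}$ takes at most $k^{(21/8+o(1))k^2}$ values. By the Cauchy–Schwarz inequality, the probability that $\sum c_uu^l=0$ for all $l<j$ is at least $k^{-3k^2}$. Some outcome therefore has the second property but not the first. ∎

## 3 Words and their velocities

Our sign convention is $\operatorname{ad}X\,Y=[X,Y]=dX\,Y-dY\,X$, where $dX$ is the Jacobian matrix. Then $\frac{d}{dt}\exp(tX)_*Y=[X,\exp(tX)_*Y]$, where $\exp(tX)$ is the flow. A *simple bracket* of length $k$ is an expression $\operatorname{ad}X_{z_1}\cdots\operatorname{ad}X_{z_{k-1}}X_{z_k}$. In Sections 3–5 we work near a point $x\in\mathbb R^n$ under the following assumption.

**Assumption 1.** The fields $X_1,\dots,X_m$ are holomorphic and bounded by $A$ on the complex ball $|y-x|<r$, and real for real $y$. At every real $y$ in this ball, each $v\in\mathbb R^n$ is a linear combination of values of simple brackets of lengths $2,\dots,\ell$, with coefficients of total modulus at most $A|v|$.

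The letter $C$ denotes constants depending on $A,r,\ell,m,n$. The letter $\kappa$ denotes exponents depending only on $n$. Both may change from line to line. We use the parameters

$$D=\lfloor h^{-\beta}\rfloor,\qquad\sigma,\qquad\mu,\qquad\nu=\sigma/D^2,\qquad\rho=h^{1/2},$$

where $\sigma$ and $\mu$ are negative integer powers of $D$. They are chosen in the following order.

1. The exponent of $\sigma$ depends only on $n$. It is chosen so that $D^\kappa\sigma\to0$ for the finitely many $\kappa$ that occur.
2. The exponent of $\mu$ depends on $n$ and $\ell$. It is fixed by (4.5) below.
3. The number $\beta=\beta(n,\ell)\in(0,1)$ is so small that each fixed power of $D$ that occurs is $o(h^{-1/(8\ell)})$.

All statements are made for $h$ less than a bound depending only on $A,r,\ell,m,n$. A quantity is *negligible* if it is $O(D^{K-D})$ with $K$ independent of $h$ and of the level $i$ introduced below. We write $\approx$ for equality up to a negligible error.

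A *word* $w$ is an element of the free group on the symbols $\exp(t_lX_z)$, and $|w|$ is its length. For small parameters $t$ it defines a local diffeomorphism $w(t)$. Its *velocities* are the fields

$$V_l^w(t)=\frac{\partial w(t)}{\partial t_l}\circ w(t)^{-1}.$$

Each is a signed sum of at most $|w|$ fields $\psi(t)_*X_z$, with $\psi$ an initial segment of $w$.

Let $\mathcal W_0(L)$ be the set of words of length at most $L$. Let $\mathcal W_{i+1}(L)$ consist of those words of length at most $L$ that are products of at most $L$ commutators $[w,w']=ww'w^{-1}w'^{-1}$ with $w,w'\in\mathcal W_i(L)$. These sets are closed under inversion. For $w,w'\in\mathcal W_i(L)$ and any word $\psi$,

$$ww'\in\mathcal W_i(2L),\qquad\psi w\psi^{-1}\in\mathcal W_i(L+2|\psi|),\qquad[w,w']\in\mathcal W_{i+1}(4L).\tag{3.1}$$

Put $Q=2^n$ and $\Lambda_i=2D(16Q)^i$. Let $i_*$ be the first integer with $2^{i_*}>D$, and put $\Lambda=\Lambda_{i_*}$. Then $\Lambda\le D^\kappa$. For $1\le i\le i_*$ define

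$$\mathcal S_i=\{V^w_l(t):w\in\mathcal W_i(\Lambda_i),\ l\text{ arbitrary},\ t\text{ real},\ |t|\le\sigma\}.$$

Up to renaming of parameters there are finitely many words here. So the set $\mathcal S_i(y)$ of values at a point $y$ is compact.

For $|w|\le\Lambda$, the function $V_l^w(t)(y)$ is holomorphic and bounded by $C\Lambda$ for complex $|t|\le1/(C\Lambda)$ and $|y-x|\le r/2$. For complex $|t|\le2\sigma$ it therefore differs negligibly from its Taylor polynomial of degree $D-1$ in $t$. Apply (2.1) to the polynomial and Cauchy's estimate to the remainder. For $w\in\mathcal W_i(\Lambda_i)$, distinct $l_1,\dots,l_k$, and real $t,y$ with $|t|\le\sigma$, $|y-x|\le r/4$, we get

$$\nu^k\partial_{l_1}\cdots\partial_{l_k}V_l^w(t)(y)\in\operatorname{aco}\mathcal S_i(y)\quad\text{up to a negligible error.}\tag{3.2}$$

The Taylor polynomials have an algebraic description. Let $\mathfrak L$ be the free nilpotent Lie algebra of step $D$ on the symbols $X_z$. For $Y\in\mathfrak L$, let $Y(y)$ be the value at $y$ of the corresponding combination of brackets of length at most $D$. Interpreting words in the group $\exp\mathfrak L$, we obtain velocities $\hat V_l^w(t)\in\mathfrak L$, and $\hat V^w_l(t)(y)$ is the Taylor polynomial above. For the segment from $t$ to $t'$ put

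$$U^w(s)=\sum_l(t'_l-t_l)\hat V^w_l(t+s(t'-t)),\qquad I^w(t,t')=\int_0^1U^w(s)\,ds.$$

The component of $I^w$ of length $k$ is a homogeneous polynomial of degree $k$ in $(t,t')$. Also $I^w(t',t)=-I^w(t,t')$.

Let $\mathcal M_0$ be the set of simple brackets, and let $\mathcal M_{i+1}=\{[B,B']:B,B'\in\mathcal M_i\}$. Only brackets of length $|B|\le D$ are retained. Note that $|B|\ge2^i$ on $\mathcal M_i$. For $Y\in\mathfrak L$ define

$$\|Y\|_i=\min\Big\{\sum|c_B|\rho^{-|B|}:\ Y=\sum_{B\in\mathcal M_i}c_BB\Big\},$$

with the value $\infty$ if there is no such representation.

**Lemma 3.** *If $i\le i_*$, $w\in\mathcal W_i(\Lambda)$ and $|t|,|t'|\le h^{3/4}$, then $\|U^w(s)\|_i\le h^{1/8}$ for $0\le s\le1$. Hence $\|I^w(t,t')\|_i\le h^{1/8}$.*

*Proof.* We have $\|[Y,Y']\|_{i+1}\le\|Y\|_i\|Y'\|_i$. By the Leibniz rule, $\|\operatorname{ad}X_z\,Y\|_i\le2^i\rho^{-1}\|Y\|_i$. So for the parameters in question, $\operatorname{Ad}_\psi$ has norm at most $\exp(8D\Lambda^2h^{1/4})\le2$ whenever $|\psi|\le4\Lambda^2$.

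Let $m_i$ be the supremum of $\|U^w(s)\|_i$ over all words and segments in the statement. Then $m_0\le4\Lambda h^{1/4}$. The product rule $U^{ww'}=U^w+\operatorname{Ad}_wU^{w'}$ gives

$$U^{[w,w']}=\operatorname{Ad}_w(1-\operatorname{Ad}_{w'})\operatorname{Ad}_w^{-1}U^w+\operatorname{Ad}_{ww'}(1-\operatorname{Ad}_w^{-1})\operatorname{Ad}_{w'}^{-1}U^{w'}.$$

Along the segment from $0$ to $t$ we have

$$(\operatorname{Ad}_{w(t)}-1)Y=\int_0^1[U^w(s),\operatorname{Ad}_{w(st)}Y]\,ds.$$

Thus $\|(\operatorname{Ad}_w-1)Y\|_{i+1}\le2m_i\|Y\|_i$ for $w\in\mathcal W_i(\Lambda)$. By induction $m_{i+1}\le C\Lambda m_i^2\le m_i$, and the lemma follows. ∎

Since $\mathcal M_{i_*}$ is empty, the polynomials $\hat V^w_l$ vanish for $w\in\mathcal W_{i_*}(\Lambda)$. Hence *all fields in $\mathcal S_{i_*}$ are negligible*.

The next lemma uses the fact that the fields themselves are excluded in Assumption 1.

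**Lemma 4.** *Let $B\in\mathcal M_i$ and $|B|<j\le D/\ell$. Then $B(x)=\sum c_{B'}B'(x)$, where $B'\in\mathcal M_i$, $j\le|B'|\le\ell j$ and $\sum|c_{B'}|\le D^{2\ell j}$.*

*Proof.* Choose combinations $Y_z$ of simple brackets of lengths $2,\dots,\ell$, with bounded constant coefficients, such that $Y_z(x)=X_z(x)$. Substitute $X_z-Y_z$ for each $X_z$ in $B$. The result vanishes at $x$, being a bracket of fields that vanish there.

Expand it. A term in which $d\ge1$ letters have been replaced is a combination of elements of $\mathcal M_i$ with lengths in $[|B|+d,\ell|B|]$ and with coefficients of total modulus at most $C^d$. Here we use that $\operatorname{ad}Y_z$ is a noncommutative polynomial in the operators $\operatorname{ad}X_{z'}$.

This expresses $B(x)$ by longer brackets. Since $\sum_{d\ge1}\binom Dd C^dD^{-2d}\le1$, the replacement does not increase $\sum|c_{B'}|D^{-2|B'|}$. Repeat it on all brackets of length less than $j$ until none is left. ∎

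## 4 An approximation result with backward steps

### 4.1 The linear problem

A *move of level $i$* is a triple $(w,t,t')$ such that $w\in\mathcal W_i(\Lambda_i)$, all coordinates of $t$ and $t'$ belong to $h\mathbb Z$, and

$$|t|,|t'|\le\sigma,\qquad|t-t'|\le2\mu\sigma.$$

Its *value* is $I^w(t,t')(x)$. Interchanging $t$ and $t'$ changes the sign of the value.

**Lemma 5.** *Let $1\le i<i_*$. Up to a negligible error, every $v\in\mu\sigma\operatorname{aco}\mathcal S_i(x)$ is the sum of the values of at most $D^{C_0+3}$ moves of level $i$.*

*Proof.* Call $Y(x)$ a *remainder of order $j$* if $\|Y\|_i\le1$ and $Y$ has no components of length less than $j$.

First consider the polynomials

$$P_w(t,t')=I^w(t,t+\mu(t'-t))(x),\qquad w\in\mathcal W_i(\Lambda_i).$$

The derivative with respect to $t'_l$ at $t'=t$ is $\mu\hat V_l^w(t)(x)$. By (2.1), $v$ lies in $D^2K(\sigma)$ up to a negligible error. Apply Lemma 1 with $s_0=\sigma$ and $\delta=h/\mu$. Since $1/\mu$ is an integer, the terms obtained are values of moves. Since $8D^2\delta\le h^{3/4}$, Lemma 3 shows that what is left is a remainder of order $2$.

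Next we reduce a remainder of order $j$, where $2\le j\le D/(4\ell)$, to one of order $2j$. Take $c_u$ and $j'\in[2j,4j)$ from Lemma 2, applied to $2j$. Put $\rho_1=D^2\rho^{1/(4\ell)}$, so that $\rho\le\rho_1<1$.

The brackets of length less than $j'$ in the remainder have coefficients of total modulus at most $\rho^j\le\rho^{j'/4}$. Lemma 4 replaces them by brackets with lengths in $[j',\ell j']$ and coefficients of total modulus at most $\rho^{j'/4}D^{2\ell j'}=\rho_1^{\ell j'}$. The remainder therefore belongs to

$$2\operatorname{aco}\{\rho_1^{|B|}B(x):B\in\mathcal M_i,\ |B|\ge j'\}.\tag{4.1}$$

To each bracket $B\in\mathcal M_i$ of length $k$ we attach a word $w_B$ with $k$ parameters, by recursion on $i$. For a simple bracket, let

$$w_B=\psi\exp(t_kX_{z_k})\psi^{-1},\qquad\psi=\exp(t_1X_{z_1})\cdots\exp(t_{k-1}X_{z_{k-1}}).$$

Then let $w_{[B,B']}=[w_B,w_{B'}]$, with disjoint sets of parameters. The length of $w_B$ is at most $2^{i+1}k$, so $w_B\in\mathcal W_i(\Lambda_i)$.

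Calculate modulo the squares $t_l^2$. Then $w_B=\exp Z_B(t)$, where $Z_B=t_k\operatorname{Ad}_\psi X_{z_k}$ for a simple bracket and $Z_{[B,B']}=[Z_B,Z_{B'}]$. Indeed, each $Z_B$ is divisible by one of its parameters, so all further Campbell–Hausdorff terms vanish. For the same reason $I^{w_B}(0,t)\equiv Z_B(t)$. Thus the coefficient of $t_1\cdots t_k$ in $I^{w_B}(0,t)$ is $B$.

For the brackets in (4.1) consider the polynomials

$$P_B(t,t')=\sum_uc_u\,I^{w_B}(0,t+ut')(x).$$

The coefficient of $t'_1\cdots t'_{j'}t_{j'+1}\cdots t_k$ is $(\sum c_uu^{j'})B(x)$, a nonzero integer times $B(x)$. By (2.1), the set (4.1) is contained in $2K(s_0)$ for this family, with $s_0=D^2\rho_1$. Apply Lemma 1 with $\delta=h$. Each term obtained is the sum of the values of at most $D^{C_0}$ moves, because

$$|t+ut'|\le2D^{C_0+4}h^{1/(8\ell)}\le\mu\sigma.$$

In the part that is left, $|t+ut'|\le16D^{C_0+2}h\le h^{3/4}$. By Lemma 3 this part is $Y(x)$ with $\|Y\|_i\le(n+1)D^{C_0}h^{1/8}\le1$. The components of $I^{w_B}(0,t+ut')$ of length less than $j'$ have degree less than $j'$ in $u$, so they cancel in the sum. We have obtained a remainder of order $2j$.

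After at most $\log_2D$ such steps the order exceeds $D/(4\ell)$. Cauchy's estimates give $|B(x)|\le(C|B|)^{|B|}$. The last remainder is therefore at most $(CD\rho)^{D/(4\ell)}\le D^{-D}$. The number of moves used is at most $CD^{C_0+2}\log^2(1/h)\le D^{C_0+3}$. ∎

### 4.2 The nonlinear problem

The moves do not commute, and we must show that the resulting error belongs to the next level. The word length may grow only by a bounded factor in this step. This is made possible by the following fact.

For $n\times n$ matrices and $Q=2^n$ there is an identity

$$A_1\cdots A_Q=\sum_{0\le k<Q}\ \sum_{\alpha_1,\dots,\alpha_k}\pi_{\alpha_1\dots\alpha_k}\,A_{\alpha_1}\cdots A_{\alpha_k},\tag{4.2}$$

where $\pi_{\alpha_1\dots\alpha_k}$ is a fixed scalar polynomial, homogeneous of degree $Q-k$ in the entries (see [17]). Indeed, by the Nagata–Higman theorem [10], a product of $Q$ generators of the free algebra without unit lies in the ideal generated by the $n$th powers. Apply the Cayley–Hamilton theorem to these powers and take the multilinear part.

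**Lemma 6.** *Let $1\le i<i_*$ and $M\le\nu^{\ell Q+1}$. Let $\varphi$ be the flow, over a time interval of length at most $1$, of a piecewise continuous field $a(s)\in M\operatorname{aco}\mathcal S_i$. Then, for $V,V'\in\operatorname{aco}\mathcal S_i$ and $|y-x|\le r/8$,*

$$(\varphi_*[V,V'])(y)\in2\nu^{-Q}\operatorname{aco}\mathcal S_{i+1}(y)$$

*up to a negligible error.*

*Proof.* All inclusions in this proof are understood up to negligible errors, at real points within $r/4$ of $x$. Define

$$\mathcal B=\{\nu^d\operatorname{ad}X_{z_1}\cdots\operatorname{ad}X_{z_d}V:\ 0\le d\le D,\ V\in\mathcal S_i\},$$

$$\mathcal T=\{\operatorname{ad}b_1\cdots\operatorname{ad}b_k\,b_0:\ 1\le k\le Q,\ b_\alpha\in\mathcal B\}.$$

By Cauchy's estimates, the expression defining $\mathcal B$ is bounded by $C\Lambda D^{-d}$ on the complex ball of radius $r/3$, for all $d\le D+\ell Q$. In particular it is negligible there for $D<d\le D+\ell Q$.

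*Step 1.* We show that

$$\mathcal T(y)\subseteq\nu^{-Q}\operatorname{aco}\mathcal S_{i+1}(y).\tag{4.3}$$

Let $W=\operatorname{ad}b_1\cdots\operatorname{ad}b_k\,b_0$. If $b_\alpha=\nu^d\operatorname{ad}X_{z_1}\cdots\operatorname{ad}X_{z_d}V_l^w(t)$, form the word

$$w_\alpha=\psi\,w(t')w(t)^{-1}\psi^{-1},\qquad\psi=\exp(t''_1X_{z_1})\cdots\exp(t''_dX_{z_d}).$$

It belongs to $\mathcal W_i(3\Lambda_i)$. Call $t'_l$ its distinguished parameter. At $t'=t$ the word is the identity, and its velocity for this parameter is $\psi_*V_l^w(t)$. Use separate parameters for different $\alpha$. By (3.1),

$$w_1\cdots w_{k-1}[w_k,w_0](w_1\cdots w_{k-1})^{-1}\in\mathcal W_{i+1}(\Lambda_{i+1}).$$

Take the velocity of this word for the distinguished parameter of $w_0$. Differentiate it once in each of the other $k$ distinguished parameters and once in each parameter $t''_l$. At the point where all $t'=t$ and all $t''=0$, the left-hand side of (3.2) is $\nu^kW(y)$. This proves (4.3).

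*Step 2.* We show that

$$[V,W](y)\in D^\kappa\nu^{-\ell Q}\operatorname{aco}\mathcal T(y)\qquad\text{for }V\in\mathcal S_i,\ W\in\mathcal T.\tag{4.4}$$

Either $[V,W]\in\mathcal T$, or $[V,W]=\operatorname{ad}b_1\cdots\operatorname{ad}b_Q\,W_0$ with $W_0=[b',b'']$ and all entries in $\mathcal B$. In the second case write $b_\alpha=\tilde b_\alpha+Y_\alpha$. Here $Y_\alpha$ is a combination of simple brackets of length at most $\ell$, with constant coefficients of total modulus at most $C\Lambda$, chosen so that $\tilde b_\alpha(y)=0$.

For every field $Y$ we have $(\operatorname{ad}\tilde b_\alpha\,Y)(y)=d\tilde b_\alpha(y)Y(y)$. Thus (4.2) expresses $(\operatorname{ad}\tilde b_1\cdots\operatorname{ad}\tilde b_Q\,W_0)(y)$ by shorter strings of the same kind. Substitute $\tilde b_\alpha=b_\alpha-Y_\alpha$ on both sides and expand.

It follows that $[V,W](y)$ is a combination, with coefficients of total modulus at most $(C\Lambda)^Q$, of values of strings applied to $W_0$. Each string has fewer than $Q$ operators $\operatorname{ad}b_\alpha$ and at most $\ell Q$ operators $\operatorname{ad}X_z$. Move the latter onto the entries from $\mathcal B$ by the Leibniz rule. Each string becomes a sum of at most $(Q+1)^{\ell Q}$ terms, which are negligible or belong to $\nu^{-\ell Q}\operatorname{aco}\mathcal T$. This proves (4.4).

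*Step 3.* We may take the time interval to be $[0,1]$. Let $y(s)$ be the trajectory of $a$ with $y(1)=y$. It stays within $r/4$ of $x$, since $M\Lambda\to0$. Let $\dot\eta=-\eta\,da(s)(y(s))$ with $|\eta(1)|=1$, and put

$$\chi(s)=\max_{W\in\mathcal T}|\eta(s)W(y(s))|.$$

The derivative of $\eta(s)W(y(s))$ is $-\eta(s)[a(s),W](y(s))$. By (4.4) and the bound on $M$, its modulus is at most $\chi(s)/2$ plus a negligible term. Gronwall's inequality gives $\chi(0)\le2\chi(1)$, up to a negligible term.

Since $\eta(1)(\varphi_*W)(y)=\eta(0)W(y(0))$, separation gives $(\varphi_*W)(y)\in2\operatorname{aco}\mathcal T(y)$ for $W\in\mathcal T$. Finally $[V,V']\in\operatorname{aco}\mathcal T$, and (4.3) applies. ∎

**Theorem 1.** *Let Assumption 1 hold, and let $h$ be sufficiently small. For every $y\in\mathbb R^n$ with $|y-x|\le h^{1/2}$ there is a composition $w$ of at most $h^{-1}D^{-n-2}$ maps $\exp(\pm hX_z)$, with equally many signs of each kind, such that $|w(x)-y|\le e^{-D}$.*

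*Proof.* Say that a point is *of level $i$* if it is reached from $x$ in unit time by a piecewise constant field with values in $\mu\sigma\operatorname{aco}\mathcal S_i$. We use the following observation.

(∗) Suppose that a $C^1$ curve $y(s)$ near $x$, $0\le s\le1$, starts at $x$ and satisfies $\dot y(s)\in\mu\sigma\operatorname{aco}\mathcal S_i(y(s))$ up to a negligible error. Then $y(1)$ is at a negligible distance from a point of level $i$.

To see this, choose the fields at the points of a sufficiently fine partition and use Gronwall's inequality. All these fields have Lipschitz constant at most $1$ near $x$.

A simple bracket $B$ of length $k\in[2,\ell]$ equals $\partial_1\cdots\partial_{k-1}V_k^w(0)$, where

$$w=\psi[\exp(t_{k-1}X_{z_{k-1}}),\exp(t_kX_{z_k})]\psi^{-1},\qquad\psi=\exp(t_1X_{z_1})\cdots\exp(t_{k-2}X_{z_{k-2}}).$$

By (3.2), the values of $\nu^\ell B$ lie in the corresponding sets $\operatorname{aco}\mathcal S_1(\cdot)$, up to negligible errors. Since $Ah^{1/2}\le\mu\sigma\nu^\ell$, we can apply (∗) to the segment from $x$ to $y$. So $y$ is at a negligible distance from a point of level $1$.

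Now let $y_i$ be a point of level $i<i_*$, reached by the field $a_0(s)$. Apply Lemma 5 to $v=\int_0^1a_0(s)(x)\,ds$. For each move $(w,t,t')$ obtained, the map $w(t)w(t')^{-1}$ is the unit time flow of the velocity of $w$ along the segment from $t'$ to $t$. This field has values in $2\Lambda\mu\sigma\operatorname{aco}\mathcal S_i$. Its time integral at $x$ is minus the value of the move, up to a negligible error.

Let $\Gamma_i$ be the composition of these maps. Concatenate $a_0$ with their fields and rescale time. Then $\Gamma_i(y_i)$ is reached from $x$ in unit time by a piecewise continuous field $a$ with

$$a(s)\in M\operatorname{aco}\mathcal S_i,\qquad M=D^\kappa\mu\sigma,\qquad\int_0^1a(s)(x)\,ds\approx0.$$

We fix the exponent of $\mu$ so that

$$M\le\nu^{\ell Q+1},\qquad2M^2\nu^{-Q}\le\mu\sigma.\tag{4.5}$$

For $0\le\theta\le1$ let $\varphi_s^\theta$ be the flow of $\theta a(s)$, and put $y(\theta)=\varphi_1^\theta(x)$. This curve joins $x$ to $\Gamma_i(y_i)$. By variation of constants,

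$$y'(\theta)=d\varphi^\theta_1(x)\int_0^1\big((\varphi_s^\theta)_*^{-1}a(s)\big)(x)\,ds.$$

For a fixed field $Y$ we have $\frac d{ds}(\varphi^\theta_s)^{-1}_*Y=-\theta(\varphi^\theta_s)^{-1}_*[a(s),Y]$. Hence

$$y'(\theta)=d\varphi_1^\theta(x)\int_0^1a(s)(x)\,ds-\theta\iint_{s'<s}\Big(\big(\varphi_1^\theta\circ(\varphi_{s'}^\theta)^{-1}\big)_*[a(s'),a(s)]\Big)(y(\theta))\,ds'\,ds.$$

The first term is negligible. By Lemma 6 and (4.5), observation (∗) applies at level $i+1$. Thus $\Gamma_i(y_i)$ is at a negligible distance from a point of level $i+1$.

A point of level $i_*$ is at a negligible distance from $x$. Put $\Gamma=\Gamma_{i_*-1}\cdots\Gamma_1$. Each move contributes at most $2\Lambda\sigma/h$ factors $\exp(\pm hX_z)$. Their signs balance, since the words are products of commutators. The total number of factors is at most $D^\kappa\sigma/h\le h^{-1}D^{-n-2}$.

All partial compositions and their inverses therefore have Lipschitz constant at most $2$ near $x$. The $i_*$ errors add up to a negligible one, so $\Gamma(y)\approx x$. Take $w=\Gamma^{-1}$. ∎

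## 5 Elimination of the backward steps

A *forward product* is a composition of maps $\exp(hX_z)$. The next proof adapts the classical construction of almost invariant (Følner) sets from subexponential growth. The growth is measured by volume in a space of Taylor polynomials.

**Theorem 2.** *Let Assumption 1 hold. There is a $\tau_*>0$ such that the following is true for $0<\tau\le\tau_*$ and sufficiently small $h$. There is a forward product $\Pi$ with $k\le\tau/h$ factors such that, for all $y$ in the ball $|y-x|\le h^{1/2}$ outside a set of relative measure $O(1/D)$,*

$$|\Pi(y)-\Pi'(x)|\le Ce^{-D}$$

*for some forward product $\Pi'$ with $k$ factors. All bounds depend only on $\tau$ and $A,r,\ell,m,n$.*

*Proof.* Let $E$ be the space of polynomial maps $\xi(y)=\sum\xi_\alpha(y-x)^\alpha$ from $\mathbb R^n$ to $\mathbb R^n$ of degree at most $D$, with norm $\sum|\xi_\alpha|(r/4n)^{|\alpha|}$. Then $\dim E\le CD^n$. Let $\iota\in E$ be the identity map.

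Let $\mathcal L_z\xi$ be the Taylor polynomial of degree $D$ of $d\xi\,X_z$ at $x$. Then $\|\mathcal L_z\|\le C_1D$ for a constant $C_1$. Put $\Theta_z=\exp(h\mathcal L_z)$. To a composition $w=\exp(\pm hX_{z_1})\circ\cdots\circ\exp(\pm hX_{z_p})$ we attach the operator $\Theta_w=\Theta_{z_p}^{\pm1}\cdots\Theta_{z_1}^{\pm1}$, which imitates $\xi\mapsto\xi\circ w$. If $\tau_*$ is small, then

$$|(\Theta_w\iota)(x)-w(x)|\le e^{-D}\qquad\text{for }ph\le2\tau_*.\tag{5.1}$$

Indeed, replace $h$ by $\zeta h$ in the exponentials. The difference is holomorphic and bounded by $Ce^{CD}$ for $|\zeta|\le1/(C\tau_*)$. It vanishes to order at least $D$ at $\zeta=0$, since a truncated term needs more than $D$ further differentiations to affect the value at $x$. Schwarz's lemma gives (5.1). We also require $2C_1\tau_*\le1$.

For $0\le k\le k_*=\lfloor\tau/h\rfloor$, let $E_k$ be the union of the balls of radius $\exp(-2D+C_1Dkh)$ about the points $\Theta_\Pi\iota$, where $\Pi$ runs through the forward products with $k$ factors. Then $\Theta_zE_k\subseteq E_{k+1}$, and all $E_k$ lie in a ball of radius $Ce^{D/2}$. Put

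$$\Delta_k=\log\frac{\operatorname{vol}E_{k+1}}{\operatorname{vol}E_k}+C_1Dh\dim E.$$

Since $|\det\Theta_z|\ge\exp(-C_1Dh\dim E)$, we have

$$e^{-\Delta_k}\le\frac{\operatorname{vol}\Theta_zE_k}{\operatorname{vol}E_{k+1}}\le1,\qquad\sum_{k<k_*}\Delta_k\le CD^{n+1}.$$

Let $m_k$ be the uniform probability measure on $E_k$. The total variation distance between the image measure $\Theta_zm_k$ and $m_{k+1}$ is at most $\Delta_k$. The same holds for $\Theta_z^{-1}m_{k+1}$ and $m_k$.

Let $L=\lfloor h^{-1}D^{-n-2}\rfloor$. For each $y$ choose a composition $w_y$ as in Theorem 1. There are finitely many candidates, so the choice can be made measurable. Let $L\le k\le k_*-L$. Since the signs in $w_y$ balance, the triangle inequality gives

$$m_k\{\xi:\Theta_{w_y}\xi\notin E_k\}\le\sum_j\Delta_{k+d_j}.$$

The sum has at most $L$ terms, and the integers $d_j\in[-L,L)$ depend only on $w_y$. Its average over $k$ is at most $CLD^{n+1}/(k_*-2L)=O(1/D)$.

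By Fubini's theorem there are $k$ and $\xi\in E_k$ such that $\Theta_{w_y}\xi\in E_k$ for all $y$ outside a set of relative measure $O(1/D)$. Choose $\Pi$ with $k$ factors such that $\|\xi-\Theta_\Pi\iota\|\le e^{-3D/2}$. We have $\|\Theta_{w_y}\|\le e^{D/2}$. So for each of these $y$ there is a $\Pi'$ with $k$ factors such that

$$\|\Theta_{\Pi\circ w_y}\iota-\Theta_{\Pi'}\iota\|\le2e^{-D}.$$

Evaluate at $x$, and use (5.1) and $|w_y(x)-y|\le e^{-D}$. ∎

## 6 The reachable set of a continuous-discrete system

We return to (1.1)–(1.2).

**Assumption 2.** The fields $f_z$ and $J_z$, $z\in Z$, are real analytic on $\mathbb R^n$ and of at most linear growth.

A piecewise constant control for $\dot x=F_z(x)$ is given by modes $z_1,\dots,z_k$ and positive durations $t_1,\dots,t_k$. It is *normal* if the map

$$(t_1,\dots,t_k)\mapsto\Big(\sum t_j,\ \exp(t_kF_{z_k})\cdots\exp(t_1F_{z_1})(x_0)\Big)$$

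has rank $n+1$ at these durations. Let $R^\circ$ be the set of *normally reachable points*, that is, the endpoints of normal controls of total duration $T$.

Let $R$ be the set of endpoints at time $T$ of the relaxed system

$$\dot x=\sum_z\alpha_z(t)F_z(x),\qquad x(0)=x_0,\qquad\alpha_z\ge0,\quad\sum_z\alpha_z=1.\tag{6.1}$$

The trajectories of (6.1) form a compact set in the uniform topology. Those of piecewise constant controls are dense in it.

### 6.1 Systems satisfying the bracket condition

Under (R), the fields $(1,F_z)$ on $\mathbb R^{1+n}$ generate a Lie algebra of full rank at $(0,x_0)$. By Krener's theorem [12] there are then normal controls of arbitrarily short duration.

Any continuation of a normal control is normal. By the implicit function theorem, the durations of a normal control can be adjusted to accommodate small changes of the initial point, the endpoint and the total time. Hence $R^\circ$ is open and dense in $R$. Moreover, each point of $R^\circ$ is reached by a control with an arbitrarily short normal initial part: put such a part in front, and adjust the old durations.

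**Theorem 3.** *Let Assumption 2 and (R) hold. There is a $\gamma>0$, depending only on $n$ and $\ell$, such that for every compact set $K\subset R^\circ$ and all sufficiently large $N$,*

$$\max_{y\in K}\operatorname{dist}(y,R_N)\le\exp(-N^\gamma).$$

*Proof.* One step of (1.1)–(1.2) is the map

$$\Phi_z=\exp(hf_z)\circ(\mathrm{id}+hJ_z)=\mathrm{id}+hF_z+O(h^2).$$

It is holomorphic in $(h,y)$ near $(0,x_0)$. We use the interpolation theorem for such maps ([1], [9, Section IX.7]). It gives real analytic fields $X_z$, depending on $h$, such that

$$X_z=F_z+O(h),\qquad\Phi_z=\exp(hX_z)+O(e^{-c/h})\tag{6.2}$$

on a fixed complex neighbourhood of $x_0$, with $c>0$. By (R) there is a real ball $\Omega$ about $x_0$ such that both $(X_z)$ and $(-X_z)$ satisfy Assumption 1 at every $x\in\Omega$. The constants do not depend on $x$ or on small $h$.

It suffices to treat all $y$ near a given $y^0\in R^\circ$. Reach $y^0$ by a control with a normal initial part of duration $T_1$ and endpoint $y^1$. Take $T_1$ so small that all compositions of the flows of $\pm X_z$ of total duration at most $3T_1$ keep a neighbourhood of $x_0$ inside $\Omega$, with Lipschitz constant at most $2$.

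Round the later switching times, including $T_1$, to the grid. The later part then gives a composition $\Psi$ of $N-N_1$ maps $\Phi_z$, where $N_1h=T_1+O(h)$. As $N\to\infty$, $\Psi$ converges locally in $C^1$ to a diffeomorphism taking $y^1$ to $y^0$. So for large $N$, each $y$ close to $y^0$ equals $\Psi(\tilde y)$ with $\tilde y$ close to $y^1$.

Fix a small $\tau>0$. Theorem 2 at $x_0$ gives a forward product $\Pi$ with $k$ factors. Applied to $(-X_z)$ at $\tilde y$, it gives the inverse of a forward product $\tilde\Pi$ with $\tilde k$ factors. If $\tau$ and the neighbourhood of $y^0$ are small enough, the triple

$$\big(\Pi(x_0),\ \tilde\Pi^{-1}(\tilde y),\ (N_1-k-\tilde k)h\big)$$

is so close to $(x_0,y^1,T_1)$ that the normal part can be adjusted to it. Round the adjusted durations to multiples of $h$, keeping their sum. We obtain a forward product $S$ with $N_1-k-\tilde k$ factors such that $H=\tilde\Pi S\Pi$ satisfies $H(x_0)=\tilde y+O(h)$.

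The map $H$ is uniformly bi-Lipschitz. It takes the ball of radius $h^{1/2}/4$ about $x_0$ into the ball of radius $h^{1/2}$ about $\tilde y$. The two exceptional sets from Theorem 2 have relative measure $O(1/D)$. For large $N$ there is therefore a point $u$ in the first ball such that neither $u$ nor $H(u)$ is exceptional. Thus

$$\Pi(u)=\Pi'(x_0)+O(e^{-D}),\qquad S\Pi(u)=\tilde\Pi^{-1}(H(u))=(\tilde\Pi')^{-1}(\tilde y)+O(e^{-D})$$

for forward products $\Pi'$ and $\tilde\Pi'$ with $k$ and $\tilde k$ factors. It follows that

$$\tilde\Pi'S\Pi'(x_0)=\tilde y+O(e^{-D}).$$

This forward product has exactly $N_1$ factors. Replace them by the corresponding $\Phi_z$, using (6.2), and apply $\Psi$. We get a point of $R_N$ within $O(e^{-D}+Ne^{-c/h})$ of $y$. The theorem follows with $\gamma=\beta/2$. ∎

**Remark.** Since $R_N$ has at most $m^N$ points, every ball contains a point at distance at least $cm^{-N/n}$ from it. Thus no exponent $\gamma>1$ is possible.

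### 6.2 Systems violating the bracket condition

**Theorem 4.** *Let Assumption 2 hold with all $J_z=0$, and suppose that (R) fails. For every ball $\Omega\subset\mathbb R^n$ there is a $c>0$ such that*

$$\sup_{y\in\Omega}\operatorname{dist}(y,R_N)\ge cN^{1-m}\qquad\text{for all }N.$$

*Proof.* We may take $\Omega$ closed. Here $R_N\subseteq R$, and $R$ is compact, so we may assume $\Omega\subseteq R$.

Let $\mathfrak g$ be the Lie algebra generated by the $F_z$, and let $\mathfrak g'=[\mathfrak g,\mathfrak g]$. By Nagano's theorem [16], the orbits of the flows partition $\mathbb R^n$ into immersed submanifolds with tangent spaces $\mathfrak g(y)$. A trajectory of (6.1) stays locally, hence globally, in one orbit. The orbit $O$ of $x_0$ thus contains $R$, and it must be open.

For $Y\in\mathfrak g$ the function $t\mapsto(\exp(tF_z)_*Y)(y)$ is analytic. Its derivatives of positive order at $0$ belong to $\mathfrak g'(y)$, so all its values lie in $Y(y)+\mathfrak g'(y)$. The flows therefore preserve the distribution $\mathfrak g'(\cdot)$, and they preserve each $Y$ modulo this distribution. Consequently

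$$\mathfrak n=\{Y\in\mathfrak g:Y(y)\in\mathfrak g'(y)\}$$

does not depend on $y\in O$. It contains $\mathfrak g'$, and $\mathfrak n\ne\mathfrak g$ because (R) fails.

Choose a nonzero linear functional $\chi$ on $\mathfrak g$ that vanishes on $\mathfrak n$. The formula $\omega_y(Y(y))=\chi(Y)$ defines a nowhere vanishing analytic one-form on $O$. It is closed, since each $\omega(Y)$ is constant and $\omega([Y,Y'])=0$.

Along a trajectory of (1.2) that uses mode $z$ exactly $N_z$ times, we have $\int\omega=h\sum N_z\chi(F_z)$. This takes at most $(N+1)^{m-1}$ values. Write $\omega=d\phi$ near $\Omega$. On the compact set of trajectories of (6.1) ending in $\Omega$, the function $\int\omega-\phi(x(T))$ is locally constant. It therefore has finitely many values, and $\phi(R_N\cap\Omega)$ has $O(N^{m-1})$ elements.

The function $\phi$ maps the concentric ball of half the radius onto an interval of positive length. Some point of this interval is at distance at least $c'N^{1-m}$ from $\phi(R_N\cap\Omega)$. Since $\phi$ is Lipschitz on $\Omega$, the theorem follows. ∎

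## 7 A maximum principle without convexity

Let $g_{-q},\dots,g_p$ be continuously differentiable functions on $\mathbb R^n$.

**Problem $(\mathcal P_N)$.** Minimize $g_0(x(T))$ over the solutions of (1.1)–(1.2), subject to

$$|g_i(x(T))|\le\delta_N\quad(1\le i\le p),\qquad g_i(x(T))\le0\quad(-q\le i\le-1).$$

A *multiplier* is a vector $(\lambda_{-q},\dots,\lambda_p)$ with $\sum|\lambda_i|=1$ and $\lambda_i\le0$ for $i\le0$. Given a solution of (1.1)–(1.2) and a multiplier, define the row vector $\eta$ by the adjoint system of [11]:

$$\dot\eta=-\eta\,df_{z_k}(x)\ \text{ on }(\tau_k,\tau_{k+1}],\qquad\Delta\eta|_{\tau_k}=-h\,\eta(\tau_k^+)\,dJ_{z_k}(x(\tau_k)),\qquad\eta(T)=\sum_i\lambda_i\,dg_i(x(T)).$$

Put $H_k(z)=\eta(\tau_k^+)F_z(x(\tau_k))$.

**Theorem 5.** *Let Assumption 2 and (R) hold, and let $\gamma$ be as in Theorem 3. Suppose that $\delta_N\to0$ and $\delta_N\ge\exp(-N^\gamma)$. For infinitely many $N$, let an optimal solution of $(\mathcal P_N)$ be given. Then there are multipliers, depending on $N$, such that*

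$$h\sum_{k=0}^{N-1}\Big(\max_{z\in Z}H_k(z)-H_k(z_k)\Big)+\sum_{i<0}|\lambda_ig_i(x(T))|\to0.\tag{7.1}$$

*Proof.* It is enough to show that every subsequence has a further subsequence along which (7.1) holds for a fixed multiplier. We may therefore assume that the indicator functions of the modes converge weakly* to a relaxed control $\alpha$. The states then converge uniformly to the corresponding solution $\bar x$ of (6.1). Its endpoint $\bar y$ satisfies $g_i(\bar y)=0$ for $i>0$ and $g_i(\bar y)\le0$ for $i<0$.

For a fixed multiplier, the functions $\eta$ converge uniformly to the solution $\bar\eta$ of the adjoint equation of (6.1) with $\bar\eta(T)=\sum\lambda_idg_i(\bar y)$. The left-hand side of (7.1) tends to

$$\int_0^T\Big(\max_z\bar\eta F_z(\bar x)-\sum_z\alpha_z\bar\eta F_z(\bar x)\Big)dt+\sum_{i<0}|\lambda_ig_i(\bar y)|.\tag{7.2}$$

Suppose that (7.2) is positive for every multiplier. Let $I$ consist of $0$ and the indices $i<0$ with $g_i(\bar y)=0$. For a relaxed control $\alpha'$, let $v(\alpha')$ be the derivative of the endpoint of (6.1) in the direction $\alpha'-\alpha$. The vectors

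$$\big(dg_i(\bar y)v(\alpha')\big)_{i\in I\cup\{1,\dots,p\}}$$

form a convex set $\mathcal C$ containing $0$. Let $\mathcal N$ be the cone of vectors whose components are negative for $i\in I$ and zero for $i>0$. We have

$$\bar\eta(T)v(\alpha')=\int_0^T\sum_z(\alpha'_z-\alpha_z)\bar\eta F_z(\bar x)\,dt.$$

A nonzero functional separating $\mathcal C$ and $\mathcal N$ would thus give a multiplier for which (7.2) vanishes. Hence $0$ is an interior point of $\mathcal C-\mathcal N$. So there are controls $\alpha^0,\dots,\alpha^p$ whose vectors have negative components in $I$, and whose remaining components are the vertices of a simplex with $0\in\mathbb R^p$ in its interior.

For $\theta$ in the standard simplex, let $y(\theta)$ be the endpoint for the control $\alpha^\theta=\alpha+\varepsilon\sum_j\theta_j(\alpha^j-\alpha)$. Fix a sufficiently small $\varepsilon>0$. Then

$$g_0(y(\theta))<g_0(\bar y),\qquad g_i(y(\theta))<0\quad(i<0)\tag{7.3}$$

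for all $\theta$. Moreover $\varepsilon^{-1}(g_i(y(\theta)))_{i>0}$ is uniformly close to an affine parametrization of the simplex above. By Brouwer's theorem it has a zero. Both conclusions persist under small uniform perturbations of the continuous map $y(\cdot)$.

We use the following perturbation. Start with a normal control of short duration $T_1$. Divide $[T_1,T]$ into short intervals. In each of them run the modes $z=1,\dots,m$ in turn, for times equal to the integrals of $\alpha_z^\theta$ over the interval. The endpoint is continuous in $\theta$ and belongs to $R^\circ$. It tends uniformly to $y(\theta)$ as $T_1$ and the mesh tend to zero.

We obtain a point $y\in R^\circ$ that satisfies the inequalities (7.3) and $g_i(y)=0$ for $i>0$. The proof of Theorem 3 gives points of $R_N$ at distance $o(\exp(-N^\gamma))$ from $y$. For large $N$ they are feasible for $(\mathcal P_N)$, and their costs tend to $g_0(y)<g_0(\bar y)$. The optimal costs tend to $g_0(\bar y)$, which is a contradiction. ∎

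**Remark 1.** Theorem 5 does not contain the results of [14] and [15]. Those need neither analyticity nor (R), and under a regularity condition on the optimal controls they bound the error at every step. Here the error is bounded in the mean, while the requirement $h/\delta_N\to0$ is replaced by $\delta_N\ge\exp(-N^\gamma)$.

**Remark 2.** The tolerance cannot be taken to be zero. Let $T=1$, $x_0=0$, $J_z=0$ and

$$\dot x_1=x_1+z,\qquad\dot x_2=2x_2+z,\qquad z\in\{0,1\},$$

with $g_0=x_2$ and $g_1=x_1-e^{2/3}+e^{1/3}$. Condition (R) holds. We have $x_1(1)=(e^h-1)\sum_kz_ke^{(N-1-k)h}$, and $e^h$ is transcendental. So if $3$ divides $N$, exactly one control satisfies $g_1=0$, namely the one equal to $1$ on the middle third of the interval and $0$ elsewhere.

This control is optimal and switches twice. For any multiplier the switching function $\lambda_1e^{1-t}+\lambda_0e^{2-2t}$ has at most one zero. Hence (7.2) has a positive minimum over the compact set of multipliers, and (7.1) fails.

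## References

[1] G. Benettin and A. Giorgilli, *On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms*, J. Statist. Phys., 74 (1994), 1117–1143.

[2] A. Bicchi, A. Marigo and B. Piccoli, *On the reachability of quantized control systems*, IEEE Trans. Automat. Control, 47 (2002), 546–563.

[3] P. Borwein, T. Erdélyi and G. Kós, *Littlewood-type problems on $[0,1]$*, Proc. London Math. Soc., 79 (1999), 22–46.

[4] A. Bouland and T. Giurgica-Tiron, *Efficient universal quantum compilation: an inverse-free Solovay–Kitaev algorithm*, arXiv:2112.02040, 2021.

[5] C. M. Dawson and M. A. Nielsen, *The Solovay–Kitaev algorithm*, Quantum Inf. Comput., 6 (2006), 81–95.

[6] S. Eberhard, E. Maini, L. Sabatini and G. Tracey, *Diameter bounds for arbitrary finite groups and applications*, arXiv:2604.15303, 2026.

[7] É. Ghys, *Sur les groupes engendrés par des difféomorphismes proches de l'identité*, Bol. Soc. Brasil. Mat., 24 (1993), 137–178.

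[8] C. S. Güntürk, *Approximation by power series with $\pm1$ coefficients*, Int. Math. Res. Not., 2005, 1601–1610.

[9] E. Hairer, C. Lubich and G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, Berlin, 2006.

[10] G. Higman, *On a conjecture of Nagata*, Proc. Cambridge Philos. Soc., 52 (1956), 1–4.

[11] K. Holmåker, *Continuous-discrete optimal control problems*, Preprint 2009:10, Chalmers University of Technology and University of Gothenburg, 2009.

[12] A. J. Krener, *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems*, SIAM J. Control, 12 (1974), 43–52.

[13] G. Kuperberg, *Breaking the cubic barrier in the Solovay–Kitaev algorithm*, arXiv:2306.13158, 2023.

[14] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation II: Applications*, Springer, Berlin, 2006.

[15] B. S. Mordukhovich and I. Shvartsman, *Approximate maximum principle for discrete approximations of optimal control systems with nonsmooth objectives and endpoint constraints*, ESAIM Control Optim. Calc. Var., 19 (2013), 811–827.

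[16] T. Nagano, *Linear differential systems with singularities and an application to transitive Lie algebras*, J. Math. Soc. Japan, 18 (1966), 398–404.

[17] C. Procesi, *The invariant theory of $n\times n$ matrices*, Adv. Math., 19 (1976), 306–381.

[18] S. Sager, H. G. Bock and M. Diehl, *The integer approximation error in mixed-integer optimal control*, Math. Program., 133 (2012), 1–23.

[19] T. D. Wooley, *Some remarks on Vinogradov's mean value theorem and Tarry's problem*, Monatsh. Math., 122 (1996), 265–273.
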